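# An Arcsine Law for Noisy Abel-Type Equations Observed on a Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the noisy Abel equation of known index $0<\alpha<1$ on $[-1,1]$, with a uniform random design confined to a window $(-a,a)$, $0<a<1$. Such data do not identify a general input, not even inside the window. We show that they identify an odd input on the whole interval. For odd inputs whose $j$th sine coefficient is bounded by $j^{-\nu}$, $\nu>1$, we find the exact order of the minimax mean integrated squared error, assuming that the errors have finite variance and finite Fisher information. On the window this order is the larger of the classical rate and $n^{-\omega}$ times an explicit power of $\log n$, where $\omega=(2/\pi)\arcsin a$. Thus the classical rate survives if and only if $a$ is at least an explicit critical value, which is smaller than 1. On every larger centered interval the order is $(\log n)^{1-2\nu}$. The rates are attained by explicit linear estimators.

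## 1. INTRODUCTION

Noisy Abel equations have been solved by Tikhonov regularization [13], by singular value decomposition [12], and by the wavelet-vaguelette decomposition [7]. Garza, Hall, and Ruymgaart [9] expanded the input in an orthonormal system and transferred the exact inverse of the operator to the basis functions. All of these methods use the output over the whole interval. There is a good reason for this. The Abel operator has memory, and if an initial stretch of the output is missing, the input cannot be identified at any later point (Remark 2.1).

The optimal rate in [9] is obtained for inputs spanned by sines, which are odd about the midpoint of the interval. That restriction was adopted for convenience. It makes part of the design redundant, since the left half of the output already determines an odd input. We ask whether it also compensates for the missing past. Suppose that the interval is $[-1,1]$ and that the output is sampled only on $(-a,a)$. Can the input be recovered, and how well?

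It can be recovered everywhere, however short the window. Let $s=1-\alpha$ be the order of integration. Let the $j$th sine coefficient be bounded by $j^{-\nu}$, $\nu>1$, and put $r=\nu-1/2$. For errors with finite variance and finite Fisher information, the minimax mean integrated squared error (MISE) on the window is of exact order

$$
n^{-2r/(2r+2s+1)}+n^{-\omega}(\log n)^{-3-2(1-\omega)(r+s)},\qquad \omega=\frac2\pi\arcsin a. \tag{1.1}
$$

The first term is the rate of [9] for the complete design. The second is the cost of reconstructing the past. Its exponent is the arcsine measure of the window and depends neither on the operator nor on the smoothness. As soon as the loss extends beyond the window on both sides, the rate drops to $(\log n)^{-2r}$.

The closest earlier work concerns the truncated Hilbert transform in tomography. There, uniqueness and stability were obtained by analytic continuation, either when the data overlap an end of the support [6] or when the object is known on a subregion [5]. In the first case Alaifari, Defrise, and Katsevich [2] proved a Hölder estimate on a region kept away from the edge of the data, with an exponent that tends to zero at the edge. Logarithmic estimates outside the data region were given in [3], and for several nonlocal operators by García-Ferrero and Rüland [8]. Power laws for the continuation of analytic functions are studied in [11, 17]. These results concern other problems and deterministic errors. We know of no earlier treatment of the present one. Here the exponent does not deteriorate at the edge of the window, and the upper and lower bounds agree up to constants, logarithms included.

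Several of our tools are classical. Attaching an analytic function to a pair of left and right Abel transforms goes back to Carleman [4]. Theorem 2.3 is a weighted Carleman–Goluzin–Krylov formula [1]. The recovery from moments in Theorem 3.2 follows Talenti [16], as does [8]. What is specific to our problem is that the memory of the operator can be written as an integral of this analytic function along a path to infinity. At infinity the harmonic measure of the window has a saddle point, whose height is $\omega$ and whose shape produces the exponent 3 in (1.1).

Section 2 contains the model and the inversion formulas. The estimators are constructed in Section 3 and shown to be rate optimal in Section 4.

## 2. PRELIMINARIES

The numbers $0<\alpha<1$, $0<a<1$, and $\nu>1$ are known. We write

$$
s=1-\alpha,\qquad r=\nu-\tfrac12,\qquad \mu=r+s,\qquad \omega=\tfrac2\pi\arcsin a,\qquad J=(-a,a).
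$$

Inputs are real, bounded, and zero outside $[-1,1]$. The output is

$$
g(x)=(Kf)(x)=\frac1{\Gamma(s)}\int_{-\infty}^x (x-y)^{s-1}f(y)\,dy,\qquad x\in\mathbb R. \tag{2.1}
$$

Up to an affine change of variable and a constant factor, this is the operator of [9]. The functions $e_j(x)=\sin\pi jx$ form an orthonormal basis of the odd functions in $L^2(-1,1)$, and our smoothness class is

$$
\mathcal F_\nu=\Big\{f=\sum_{j\ge1}f_je_j:\ |f_j|\le j^{-\nu}\Big\}.
$$

Its members and their outputs are uniformly bounded. We observe independent copies $(X_t,Y_t)$, $1\le t\le n$, of $(X,Y)$, where

$$
Y=(Kf)(X)+\varepsilon,\qquad X\ \text{uniform on } J. \tag{2.2}
$$

The error $\varepsilon$ is independent of $X$, with mean 0 and finite variance. For $0<b\le1$ put

$$
R_n(b)=\inf_T\ \sup_{f\in\mathcal F_\nu}\mathbb E\int_{-b}^b(T-f)^2,
$$

where the infimum is over all estimators. Generic positive constants $c,C$ may depend on $\alpha,a,b,\nu$, the error law, and fixed auxiliary functions. We write $x\asymp y$ when $cx\le y\le Cx$.

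Powers take their principal values. On the real axis, analytic functions are given their boundary values from above. Let $\Omega=\mathbb C\setminus[-1,1]$. We call a function $H$ on $\Omega$ *real-odd* if $H(-z)=-H(z)$ and $H(\bar z)=\overline{H(z)}$. For an odd input define

$$
U(z)=\frac1{\Gamma(s)}\int (z-y)^{s-1}f(y)\,dy,\qquad V(z)=\frac1{\Gamma(s)}\int(1-y/z)^{s-1}f(y)\,dy, \tag{2.3}
$$

for $\operatorname{Im}z\ge0$ and $z\in\Omega$, respectively. The function $U$ is continuous, and $U=z^{s-1}V$ in the upper half-plane. The function $V$ is analytic, bounded, and real-odd. For $|z|>1$,

$$
V(z)=\sum_{l\ge1}c_lm_lz^{-l},\qquad m_l=\int y^lf(y)\,dy,\qquad c_l=\frac{\Gamma(l+1-s)}{\Gamma(s)\Gamma(1-s)\,l!}\asymp l^{-s}. \tag{2.4}
$$

Splitting the integral for $U(x)$ at $y=x$ and using that $f$ is odd, we obtain the basic identity

$$
U(x)=g(x)+e^{i\pi s}g(-x),\qquad x\in\mathbb R. \tag{2.5}
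$$

In particular,

$$
\sin(\pi s)\,g(x)=-\operatorname{Im}\{e^{-i\pi s}U(x)\}. \tag{2.6}
$$

**Theorem 2.1.** *If $f$ is bounded and odd and $Kf=0$ on $J$, then $f=0$ almost everywhere.*

*Proof.* By (2.5), $U=0$ on $J$. The reflection principle gives $U\equiv0$, so all moments of $f$ vanish by (2.4) and oddness. ∎

**Remark 2.1.** Without a restriction such as oddness this fails. Take a nonzero $g_0\ge0$ in $C_c^\infty(-1,-a)$, and let $f$ be its left fractional derivative of order $s$ on $[-1,1]$. Then $f$ is smooth there and $Kf=g_0=0$ on $J$. Yet for $-a<y\le1$,

$$
f(y)=-\frac{s}{\Gamma(1-s)}\int g_0(x)(y-x)^{-1-s}dx<0 .
$$

To make Theorem 2.1 quantitative we need the harmonic measure of the window. Let $\varrho(z)=z\sqrt{1-z^{-2}}$ and

$$
\Phi(z)=\frac2\pi\arctan\Big(\frac{a\sqrt{1-z^{-2}}}{\sqrt{1-a^2}}\Big),\qquad \Phi'(z)=\frac{2a\sqrt{1-a^2}}{\pi(z^2-a^2)\varrho(z)}. \tag{2.7}
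$$

For $z\in\Omega$ the argument of the arctangent lies in the right half-plane. Hence $\Phi$ is analytic and even, $\Phi(\bar z)=\overline{\Phi(z)}$, and $0<\operatorname{Re}\Phi<1$. On $(-1,1)$ that argument is imaginary, with modulus larger than 1 exactly when $|x|<a$. Thus $\operatorname{Re}\Phi=1$ on $J$, while for $a<|x|<1$ we have $\Phi=i\phi$ with $\phi$ real and

$$
\phi'(x)=\frac{-c_*}{(x^2-a^2)\sqrt{1-x^2}},\qquad \phi''(x)=\frac{c_*x(2+a^2-3x^2)}{(x^2-a^2)^2(1-x^2)^{3/2}}, \tag{2.8}
$$

where $c_*=2a\sqrt{1-a^2}/\pi$.

Since $\Phi(z)\to1$ as $z\to0$, we can fix $0<\delta<a/2$ such that

$$
\operatorname{Re}\Phi\ge\omega_1:=(1+\omega)/2\qquad\text{on } |z|=\delta .
$$

Let $\gamma$ be the quarter of this circle that runs from $-\delta$ to $i\delta$. By (2.7), $\Phi(i\tau)-\omega\asymp\tau^{-2}$ for $\tau\ge\delta$. The substitution $\tau\mapsto1/\tau$ therefore gives

$$
\int_\delta^\infty\tau^{-4}e^{-k\Phi(i\tau)}\,d\tau\asymp k^{-3/2}e^{-k\omega},\qquad k\ge1. \tag{2.9}
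$$

As in [9], the inverse of $K$ will act on test functions through its adjoint,

$$
(AW)(x)=-\frac1{\Gamma(1-s)}\int_x^\infty(y-x)^{-s}W'(y)\,dy .
$$

This is the right fractional derivative of order $s$. Its Fourier multiplier is $(-i\xi)^s$ under the convention $\widetilde W(\xi)=\int W(x)e^{-i\xi x}dx$; see [14]. The part of the output to the left of $-\delta$ enters through the *memory*

$$
M(y)=\int_{-1}^{-\delta}g(x)(y-x)^{-1-s}dx,\qquad -\delta/2\le y\le a .
$$

**Theorem 2.2.** *Let $f$ be bounded and odd, and let $W$ be smooth with support in $[-\delta/2,a]$. Then*

$$
\int fW=\int_{-\delta}^a g\,AW-\frac{s}{\Gamma(1-s)}\int WM. \tag{2.10}
$$

*Moreover, with the real function $v(\tau)=iV(i\tau)$,*

$$
\sin(\pi s)M(y)=\operatorname{Im}\int_\gamma e^{-i\pi s}z^{s-1}V(z)(y-z)^{-1-s}dz-\int_\delta^\infty v(\tau)\kappa(\tau,y)\,d\tau, \tag{2.11}
$$

*where*

$$
\kappa(\tau,y)=\tau^{s-1}\operatorname{Im}(\tau-iy)^{-1-s}.
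$$

*This kernel has the sign of $y$, and $|\kappa(\tau,y)|\asymp|y|\tau^{-3}$ for $\tau\ge\delta$ and $|y|\le1$.*

*Proof.* Fubini's theorem and the beta integral give $\int fW=\int g\,AW$. The function $AW$ vanishes for $x\ge a$. For $x\le-\delta$, integration by parts gives

$$
(AW)(x)=-\frac{s}{\Gamma(1-s)}\int W(y)(y-x)^{-1-s}dy .
$$

This proves (2.10).

Since $g=0$ on $(-\infty,-1]$, formula (2.6) yields

$$
\sin(\pi s)M(y)=-\operatorname{Im}\int_{-\infty}^{-\delta}e^{-i\pi s}U(x)(y-x)^{-1-s}dx .
$$

The integrand is analytic in the second quadrant and is $O(|z|^{-3})$ at infinity. By Cauchy's theorem, $-\int_{-\infty}^{-\delta}=\int_\gamma+\int_{i\delta}^{i\infty}$. On the vertical ray we have $dz=i\,d\tau$ and

$$
U(i\tau)=-e^{i\pi s/2}\tau^{s-1}v(\tau),\qquad (y-i\tau)^{-1-s}=e^{i\pi(1+s)/2}(\tau+iy)^{-1-s}.
$$

Together with $e^{-i\pi s}$, the unimodular factors multiply to 1, and (2.11) follows. Finally,

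$$
\kappa(\tau,y)=\tau^{s-1}(\tau^2+y^2)^{-(1+s)/2}\sin\{(1+s)\arctan(y/\tau)\},
$$

and $(1+s)\pi/2<\pi$. ∎

It remains to express $V$ in terms of the output, with a weight that favors the window. Fix an integer $p>\mu$ and put

$$
G(z)=\Big\{\frac{(z^2-a^2)(z^2-1)}{(z+\varrho(z))^4}\Big\}^{p+2}.
$$

This function is even, bounded, and free of zeros in $\Omega$. It satisfies $G(\bar z)=\overline{G(z)}$ and $G(\infty)\neq0$. For $k\ge1$ and $0<x<1$ define

$$
u_k(x)=x^{1-s}\operatorname{Im}\{G(x)e^{k\Phi(x)}\},\qquad u_k(-x)=x^{1-s}\operatorname{Im}\{e^{i\pi s}G(x)e^{k\Phi(x)}\}.
$$

**Theorem 2.3.** *For bounded odd $f$, $k\ge1$, and $z\in\Omega$,*

$$
V(z)=\frac{2z\,e^{-k\Phi(z)}}{\pi G(z)}\int_{-1}^1\frac{g(x)u_k(x)}{x^2-z^2}\,dx. \tag{2.12}
$$

*Proof.* The function $H=VGe^{k\Phi}$ is bounded and real-odd, and it vanishes at infinity. Hence $\operatorname{Im}H(x)$ is even on $(-1,1)$. Shrinking a Cauchy contour onto the slit gives

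$$
H(z)=\frac1\pi\int_{-1}^1\frac{\operatorname{Im}H(x)}{x-z}\,dx=\frac{2z}\pi\int_0^1\frac{\operatorname{Im}H(x)}{x^2-z^2}\,dx .
$$

By (2.5), $\operatorname{Im}H(x)=g(x)u_k(x)+g(-x)u_k(-x)$ for $0<x<1$. ∎

## 3. ERROR RATES INSIDE AND OUTSIDE THE WINDOW

We estimate the integral over $J$ in (2.12) without bias and discard the rest:

$$
\hat V(z)=\frac{2z\,e^{-k\Phi(z)}}{\pi G(z)}\cdot\frac{2a}{n}\sum_{t=1}^n\frac{Y_t\,u_k(X_t)}{X_t^2-z^2}. \tag{3.1}
$$

Like $V$, this function is real-odd. We take $n$ large and define $k=k_n$ by

$$
e^{2k}k^{2\mu}=n,\qquad\text{so that}\quad k_n\sim\tfrac12\log n. \tag{3.2}
$$

The discarded part is small because $u_k$ oscillates outside the window.

**Lemma 3.1.** *Let $d(x)=\min(x-a,1-x)$, and suppose that $|w^{(l)}|\le d^{\,p+2-l}$ on $(a,1)$ for $0\le l\le p$. Then, for $f\in\mathcal F_\nu$, $k\ge1$, and any choice of the two signs,*

$$
\Big|\int_a^1g(\pm x)\,w(x)\,e^{\pm ik\phi(x)}dx\Big|\le Ck^{-\mu}.
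$$

*Proof.* For $-1<x\le1$ we have

$$
(Ke_j)(x)=(\pi j)^{-s}\sin(\pi jx-\pi s/2)+\rho_j(x),
$$

where

$$
\rho_j(x)=-\frac1{\Gamma(s)}\int_{-\infty}^{-1}(x-y)^{s-1}\sin(\pi jy)\,dy .
$$

The second mean value theorem gives $|\rho_j^{(l)}(x)|\le Cj^{-1}(1+x)^{s-1-l}$ for $l\le p$. Hence $\rho=\sum f_j\rho_j$ satisfies $|\rho^{(l)}(x)|\le C(1+x)^{-1-l}$.

Write $g=g_1+g_2+\rho$, where $g_1$ and $g_2$ collect the trigonometric terms with $j\le k$ and $j>k$. By orthogonality on $(-1,1)$,

$$
\|g_2\|\le Ck^{-\mu},\qquad \|g_1^{(l)}\|\le Ck^{p-\mu}\quad(0\le l\le p).
$$

The term $g_2$ is handled by the Cauchy–Schwarz inequality.

For $g_3(x)=(g_1+\rho)(\pm x)$ we integrate by parts $p$ times, using the operator $Lu=(u/\phi')'$. By (2.8), $|(1/\phi')^{(l)}|\le Cd^{-l}$. Thus the boundary terms vanish and

$$
|L^p(g_3w)|\le C\sum_{l\le p}d^{\,2+l}|g_3^{(l)}| .
$$

The right side has integral at most $Ck^{p-\mu}$, and the integrations by parts contribute a factor $k^{-p}$. ∎

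For a random variable $Z$ write $\|Z\|_{\mathbb E}=(\mathbb E|Z|^2)^{1/2}$.

**Lemma 3.2.** *Uniformly in $f\in\mathcal F_\nu$,*

$$
\|\hat V(z)-V(z)\|_{\mathbb E}\le Ck^{-\mu}e^{-k\operatorname{Re}\Phi(z)}\times
\begin{cases}(\operatorname{Im}z)^{-1/2},& z\in\gamma,\ z\ne-\delta,\\ |z|^{-1},& z\in i[\delta,\infty)\ \text{ or }\ |z|=2.\end{cases}
$$

*Proof.* On the three sets, $|G|\ge c$. We have $|u_k|\le Ce^k$ and $\mathbb E(Y^2\mid X)\le C$. By (3.2), the average in (3.1) therefore has variance at most

$$
Ck^{-2\mu}\int_J|x^2-z^2|^{-2}dx .
$$

On the ray and on the circle $|z|=2$, this integral is $O(|z|^{-4})$. On $\gamma$ it is $O(1/\operatorname{Im}z)$, because $\max(|x-z|,|x+z|)\ge\delta$.

The bias of the average is minus the integral over $a<|x|<1$ in (2.12). There $|x^2-z^2|\ge c|z|^2$ on all three sets. Expand the imaginary parts in $u_k$. The bias becomes $z^{-2}$ times a linear combination of four integrals as in Lemma 3.1, with

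$$
w(x)=x^{1-s}G(x)\,\frac{z^2}{x^2-z^2},
$$

or with $\overline{G(x)}$ in place of $G(x)$. Up to a constant factor independent of $z$, these functions satisfy the hypothesis of that lemma. So the bias is $O(|z|^{-2}k^{-\mu})$. ∎

Let $\hat M$ be obtained from (2.11) by replacing $V$ with $\hat V$. Fix $W\in C_c^\infty(-1,0)$ with $\int W=1$ and $\int x^lW(x)\,dx=0$ for $1\le l<p$. Put

$$
W_y(x)=h^{-1}W\big((x-y)/h\big),\qquad h=n^{-1/(2r+2s+1)}.
$$

For $0\le y\le a$ and large $n$, the support of $W_y$ lies in $[-\delta/2,a]$. Guided by (2.10), we set

$$
\hat f(y)=\frac{2a}n\sum_{t=1}^nY_t\,1\{X_t>-\delta\}\,(AW_y)(X_t)-\frac s{\Gamma(1-s)}\int W_y\hat M \tag{3.3}
$$

for $0<y\le a$, and extend $\hat f$ to $J$ as an odd function.

**Theorem 3.1.** *In model (2.2),*

$$
\sup_{f\in\mathcal F_\nu}\mathbb E\int_J(\hat f-f)^2\le C\big\{n^{-2r/(2r+2s+1)}+n^{-\omega}(\log n)^{-3-2(1-\omega)\mu}\big\}.
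$$

*Proof.* For $z\in\gamma$ and $y\ge-\delta/2$ we have $|y-z|\ge\delta/2$. Minkowski's inequality, Lemma 3.2, the bound on $\kappa$, and (2.9) give, uniformly in $y\in[-\delta/2,a]$,

$$
\|\hat M(y)-M(y)\|_{\mathbb E}\le Ck^{-\mu}\Big\{e^{-k\omega_1}+\int_\delta^\infty\tau^{-4}e^{-k\Phi(i\tau)}d\tau\Big\}\le Ck^{-\mu-3/2}e^{-k\omega}. \tag{3.4}
$$

By (3.2),

$$
k^{-2\mu-3}e^{-2k\omega}\asymp n^{-\omega}(\log n)^{-3-2(1-\omega)\mu}. \tag{3.5}
$$

The first term in (3.3) is unbiased for $\int_{-\delta}^ag\,AW_y$. The function $AW$ is bounded and $O(|x|^{-1-s})$ at infinity, and

$$
(AW_y)(x)=h^{-1-s}(AW)\big((x-y)/h\big).
$$

So that term has variance at most $Cn^{-1}h^{-1-2s}$. By (2.10),

$$
\mathbb E\Big(\hat f(y)-\int fW_y\Big)^2\le Cn^{-1}h^{-1-2s}+Ck^{-2\mu-3}e^{-2k\omega}.
$$

Finally, $|\widetilde W(\xi)-1|\le C\min(1,|\xi|^p)$. Parseval's identity for the periodic extension of $f$ gives

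$$
\int_0^a\Big(\int fW_y-f(y)\Big)^2dy\le C\sum_jf_j^2\min\{1,(jh)^{2p}\}\le Ch^{2r}.
$$

Since $h^{2r}=n^{-1}h^{-1-2s}=n^{-2r/(2r+2s+1)}$, the theorem follows. ∎

**Theorem 3.2.** *In model (2.2), $R_n(1)\le C(\log n)^{-2r}$.*

*Proof.* In view of (2.4), put $\hat m_0=0$ and

$$
\hat m_l=\frac1{2\pi ic_l}\oint_{|z|=2}\hat V(z)z^{l-1}dz,\qquad l\ge1 .
$$

On this circle $\operatorname{Re}\Phi\ge c$. Lemma 3.2 therefore gives $\|\hat m_l-m_l\|_{\mathbb E}\le C3^ln^{-\eta}$ for some $\eta>0$.

The coefficients of the orthonormal Legendre polynomial of degree $l$ have absolute sum at most $C3^l$. Substituting the $\hat m_l$ for the moments thus estimates the projection of $f$ onto the polynomials of degree at most $N$ with MISE at most $C81^Nn^{-2\eta}$. For $N=\lfloor\eta\log n/\log81\rfloor$ this is $O(n^{-\eta})$.

To bound the approximation error, truncate the sine series at $j\le N/10$. This costs $O(N^{-r})$ in $L^2(-1,1)$. Then replace each remaining sine by its Taylor polynomial of degree $N$. This costs at most $C(e\pi/10)^{N+1}$, and $e\pi<10$. The squared approximation error is therefore $O(N^{-2r})$. ∎

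## 4. OPTIMALITY OF THE RATES

We first construct odd inputs that are almost invisible from the window. The idea is to prescribe $V$ as a weight times $e^{-k\Phi}$.

**Lemma 4.1.** *There are continuous odd functions $F_k$, supported in $[-1,1]$, such that for all large $k$:*

(a) *$|\langle F_k,e_j\rangle|\le Ck^{s-1/2}(1+j/k)^{-\nu-1}$ for all $j$;*

(b) *$|KF_k|\le Ce^{-k}$ on $J$;*

(c) *$\|F_k\|_{L^2(0,b)}\ge ck^{-3/2}e^{-k\omega}$ for each fixed $0<b\le a$;*

(d) *$\|F_k\|_{L^2(a,b)}\ge ck^s$ for each fixed $a<b\le1$.*

*Proof.* Let $x_*=\sqrt{(2+a^2)/3}$, the zero of $\phi''$ in $(a,1)$. Fix an integer $q\ge\nu+s+1$, put $Q=q+2$, and define

$$
G_1(z)=\frac{\{z^2(z^2-a^2)(z^2-x_*^2)(z^2-1)\}^Q}{(z+\varrho(z))^{8Q+1}},\qquad V_k=G_1e^{-k\Phi},\qquad U_k=z^{s-1}V_k .
$$

The function $V_k$ is real-odd. In the upper half-plane $|U_k(z)|\le C(1+|z|)^{s-2}$. Hence $\widetilde U_k(\xi)=0$ for $\xi<0$, and

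$$
U_k(z)=\frac1{2\pi}\int_0^\infty\widetilde U_k(\xi)e^{i\xi z}d\xi. \tag{4.1}
$$

Furthermore, $U_k(x)$ is real for $x>1$, and $U_k(-x)=e^{i\pi s}\overline{U_k(x)}$ for all real $x$. The latter identity shows that $e^{-i\pi s/2}\widetilde U_k$ is real.

*Step 1: a Fourier estimate.* On the real line write $U_k=w_0e^{-k\Phi}$. Let $d(x)$ now be the minimum of 1 and the distance from $x$ to $\{0,\pm a,\pm x_*,\pm1\}$. For $m\le q+1$ we have

$$
|w_0^{(m)}|\le Cd^{\,Q-m}(1+|x|)^{s-2},
$$

and $|\Phi^{(m)}|\le Cd^{-m}$ for $1\le m\le q+1$. By induction, $U_k^{(l)}=w_le^{-k\Phi}$ for $l\le q$, where

$$
|w_l|\le Ck^ld^{\,2}(1+|x|)^{s-2},\qquad |w_l'|\le Ck^ld .
$$

In particular, $U_k$ has $q$ continuous integrable derivatives on $\mathbb R$. We estimate $\int w_le^{-k\Phi-i\xi x}dx$ over three regions.

Over $J$ the integral is $O(k^le^{-k})$. Over $|x|>1$ it is $O(k^{l-2})$, because there $\Phi(x)\ge c\min(1,\sqrt{|x|-1})$.

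On $a<|x|<1$, formula (2.8) gives $|\phi''|\ge cd$. Divide this region into intervals on which $d\asymp2^{-m}$, with boundedly many intervals for each $m$. Van der Corput's lemma [15, Chap. VIII] states that

$$
\Big|\int we^{i\theta}\Big|\le C\lambda^{-1/2}\Big(\sup|w|+\int|w'|\Big)
$$

on any interval where the real phase $\theta$ satisfies $|\theta''|\ge\lambda$. Each of our intervals therefore contributes at most $C(k2^{-m})^{-1/2}k^l2^{-2m}$, uniformly in $\xi$.

Summing, we obtain $|\xi|^l|\widetilde U_k(\xi)|\le Ck^{l-1/2}$ for $0\le l\le q$. Hence

$$
|\widetilde U_k(\xi)|\le Ck^{-1/2}(1+\xi/k)^{-q},\qquad\xi>0. \tag{4.2}
$$

*Step 2: the input.* Put

$$
F_k=-\frac{A(\operatorname{Im}U_k)}{\sin\pi s}.
$$

The function $\operatorname{Im}U_k$ and its derivative are bounded, continuous, and integrable, and they vanish on $[1,\infty)$. So $F_k$ is real, continuous, and integrable, and it also vanishes on $[1,\infty)$. For $\xi>0$,

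$$
\widetilde F_k(\xi)=\frac{i\,\xi^se^{-i\pi s/2}\,\widetilde U_k(\xi)}{2\sin\pi s}. \tag{4.3}
$$

This is purely imaginary. Thus $F_k$ is odd, and consequently it is supported in $[-1,1]$.

For $\operatorname{Im}z>0$ we have

$$
(z-y)^{s-1}=\frac{e^{i\pi(s-1)/2}}{\Gamma(1-s)}\int_0^\infty\xi^{-s}e^{i\xi(z-y)}d\xi .
$$

Insert this into (2.3) with $f=F_k$, and use (4.3) and (4.1). It follows that the functions $U$ and $V$ attached to $F_k$ are exactly $U_k$ and $V_k$.

Since $|\langle F_k,e_j\rangle|=|\widetilde F_k(\pi j)|$, part (a) follows from (4.2) and (4.3). Part (b) follows from (2.6), because $\operatorname{Re}\Phi=1$ on $J$.

*Step 3: proof of (c).* For $\tau\ge\delta$, the number $iG_1(i\tau)$ is positive and of order $1/\tau$. Hence

$$
v(\tau)=iV_k(i\tau)\asymp\tau^{-1}e^{-k\Phi(i\tau)}.
$$

Apply Theorem 2.2 to $F_k$ with a fixed nonzero $W\ge0$ in $C_c^\infty(0,b)$. The first term of (2.10) is $O(e^{-k})$ by (b). The integral over $\gamma$ in (2.11) is $O(e^{-k\omega_1})$. The integrand on the ray is positive, and (2.9) gives

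$$
\int F_kW\ge ck^{-3/2}e^{-k\omega}-Ce^{-k\omega_1}.
$$

Since $\omega_1>\omega$, this proves (c).

*Step 4: proof of (d).* Fix a nonzero smooth $\chi\ge0$ with compact support in $(a,\min(b,x_*))$. By (2.3),

$$
0<\int\chi|w_0|^2=\int\chi\,\overline{w_0}\,e^{ik\phi}\,U_k=\int F_kS_k,
$$

where

$$
S_k(y)=\frac1{\Gamma(s)}\int\chi(x)\overline{w_0(x)}\,e^{ik\phi(x)}(x-y)^{s-1}dx .
$$

Estimate the part $|x-y|<1/k$ directly, and integrate by parts once on the rest. This gives $|S_k|\le Ck^{-s}$ on $[-1,1]$. For $y\notin(a,b)$ the kernel is smooth on the support of $\chi$, and we get $|S_k(y)|\le Ck^{-1}$.

By (a), $\|F_k\|_{L^2(-1,1)}\le Ck^s$. Therefore

$$
c\le Ck^{-s}\|F_k\|_{L^2(a,b)}+Ck^{s-1},
$$

and (d) follows because $s<1$. ∎

For the lower bounds we assume, as in [9], that $\varepsilon$ has a continuously differentiable density $\psi$ with

$$
I_\psi=\int\frac{(\psi')^2}{\psi}<\infty. \tag{4.4}
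$$

**Theorem 4.1.** *Let $0<\alpha<1$, $0<a<1$, $\nu>1$, and $0<b\le1$ be fixed. In model (2.2), under (4.4), as $n\to\infty$,*

$$
R_n(b)\asymp
\begin{cases}
n^{-2r/(2r+2s+1)}+n^{-\omega}(\log n)^{-3-2(1-\omega)(r+s)},& b\le a,\\[2pt]
(\log n)^{-2r},& b>a.
\end{cases}
$$

*In particular, the complete-design rate $n^{-2r/(2r+2s+1)}$ is attainable on the window if and only if*

$$
a\ \ge\ \sin\frac{\pi r}{2r+2s+1}. \tag{4.5}
$$

*Proof.* The upper bounds are Theorems 3.1 and 3.2.

Let $k=k_n$ as in (3.2), and put $f^*=c_0k^{-\mu}F_k$. Since $s-\frac12-\mu=-\nu$, Lemma 4.1(a) shows that $f^*\in\mathcal F_\nu$ when $c_0$ is small. The squared Hellinger distance between $\psi$ and its translate by $u$ is at most $I_\psi u^2/4$. By Lemma 4.1(b), the laws of one observation under $0$ and under $f^*$ are therefore at squared Hellinger distance at most

$$
Cc_0^2k^{-2\mu}e^{-2k}=Cc_0^2/n .
$$

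For small $c_0$, the laws of the two samples are then within $1/2$ in total variation. Le Cam's two-point bound [18, Chap. 2] gives

$$
R_n(b)\ge c\,\|f^*\|^2_{L^2(-b,b)}.
$$

For $b>a$, Lemma 4.1(d) makes this at least $ck^{-2r}$. For $b\le a$, Lemma 4.1(c) and (3.5) give the second term of the rate.

It remains to obtain the first term on an arbitrary interval $(-b,b)$. Let $f=\sum_{N<j\le2N}\theta_je_j$. Give the $\theta_j$ independent priors on $[-\beta,\beta]$, $\beta=(2N)^{-\nu}$, with density $\beta^{-1}\cos^2(\pi\theta/2\beta)$. The sum of the information matrices of the sample and the prior is

$$
\mathcal I=nI_\psi\big(\mathbb E\{Ke_j(X)\,Ke_l(X)\}\big)_{j,l}+\pi^2\beta^{-2}\,\mathrm{Id}.
$$

Splitting (2.1) at $x-y=1/j$ and using the second mean value theorem gives $|Ke_j|\le Cj^{-s}$ on $J$. Hence

$$
\operatorname{tr}\mathcal I\le C(nN^{1-2s}+N^{1+2\nu}).
$$

Let $\mathbf e(y)=(e_j(y))_{N<j\le2N}$. By the multivariate van Trees inequality [10], any estimator of $f(y)=\mathbf e(y)^\top\theta$ has Bayes risk at least $|\mathbf e(y)|^4/\{\mathbf e(y)^\top\mathcal I\,\mathbf e(y)\}$. We integrate over $(-b,b)$ and apply the Cauchy–Schwarz inequality. Since $\int_{-1}^1\mathbf e^\top\mathcal I\,\mathbf e=\operatorname{tr}\mathcal I$, we obtain for large $N$

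$$
R_n(b)\ge\frac{\big(\int_{-b}^b|\mathbf e|^2\big)^2}{\operatorname{tr}\mathcal I}\ge\frac{cN^2}{nN^{1-2s}+N^{1+2\nu}}.
$$

The choice $N\asymp n^{1/(2\nu+2s)}$ gives $R_n(b)\ge cn^{-2r/(2r+2s+1)}$.

Finally, the second term of the rate is dominated by the first exactly when $\omega\ge2r/(2r+2s+1)$. This is (4.5). ∎

**Remark 4.1.** The right side of (4.5) is always smaller than 1. For the classical index $\alpha=1/2$ and $r=1$ it equals $1/\sqrt2$. A window covering half of the interval has $\omega=1/3$, and then no amount of smoothness improves the polynomial part of the rate beyond $n^{-1/3}$. Nor does it help to shrink the region of interest, since the order of $R_n(b)$ is the same for all fixed $b\le a$.

**Remark 4.2.** Theorem 4.1 also holds for the Sobolev class $\{\sum j^{2r}f_j^2\le1\}$, $r>1/2$. The upper bounds use only $\sum_{j\ge N}f_j^2\le CN^{-2r}$, which implies $\sum|f_j|\le C$. Up to a constant factor, $f^*$ and the support of the prior lie in the Sobolev class.

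**Remark 4.3.** The proofs also give a deterministic stability estimate. If $f\in\mathcal F_\nu$ and $\|Kf\|_{L^2(J)}\le\epsilon$ with $\epsilon$ small, then

$$
\|f\|_{L^2(J)}\le C\big\{\epsilon^{r/\mu}+\epsilon^{\omega}|\log\epsilon|^{-3/2-(1-\omega)\mu}\big\}.
$$

To see this, choose $k$ by $e^kk^\mu=1/\epsilon$, and replace the variance bound in Lemma 3.2 by the Cauchy–Schwarz inequality. This bounds $|M|$ by the right side of (3.4). By Young's inequality, the first term of (2.10) with $W=W_y$ has $L^2(0,a)$ norm at most $Ch^{-s}\epsilon$, and we take $h=\epsilon^{1/\mu}$. Small multiples of $k^{-\mu}F_k$ show that the second term of the estimate cannot be reduced.

## REFERENCES

1. L. Aizenberg, *Carleman's Formulas in Complex Analysis*, Kluwer, Dordrecht, 1993.
2. R. Alaifari, M. Defrise, and A. Katsevich, Stability estimates for the regularized inversion of the truncated Hilbert transform, *Inverse Problems* **32** (2016); arXiv:1507.01141.
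3. R. Alaifari, L. B. Pierce, and S. Steinerberger, Lower bounds for the truncated Hilbert transform, *Rev. Mat. Iberoam.* **32** (2016); arXiv:1311.6845.
4. T. Carleman, Über die Abelsche Integralgleichung mit konstanten Integrationsgrenzen, *Math. Z.* **15** (1922), 111–120.
5. M. Courdurier, F. Noo, M. Defrise, and H. Kudo, Solving the interior problem of computed tomography using a priori knowledge, *Inverse Problems* **24** (2008), 065001.
6. M. Defrise, F. Noo, R. Clackdoyle, and H. Kudo, Truncated Hilbert transform and image reconstruction from limited tomographic data, *Inverse Problems* **22** (2006), 1037–1053.
7. D. L. Donoho, Nonlinear solution of linear inverse problems by wavelet-vaguelette decomposition, *Appl. Comput. Harmon. Anal.* **2** (1995), 101–126.
8. M. Á. García-Ferrero and A. Rüland, On two methods for quantitative unique continuation results for some nonlocal operators, *Comm. Partial Differential Equations* **45** (2020); arXiv:2003.06402.
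9. J. Garza, P. Hall, and F. H. Ruymgaart, A new method of solving noisy Abel-type equations, *J. Math. Anal. Appl.* **257** (2001), 403–419.
10. R. D. Gill and B. Y. Levit, Applications of the van Trees inequality: A Bayesian Cramér–Rao bound, *Bernoulli* **1** (1995), 59–79.
11. Y. Grabovsky and N. Hovsepyan, Optimal error estimates for analytic continuation in the upper half-plane, *Comm. Pure Appl. Math.* **74** (2021), 140–171.
12. I. M. Johnstone and B. W. Silverman, Discretization effects in statistical inverse problems, *J. Complexity* **7** (1991), 1–34.
13. D. W. Nychka and D. D. Cox, Convergence rates for regularized solutions of integral equations from discrete noisy data, *Ann. Statist.* **17** (1989), 556–572.
14. S. G. Samko, A. A. Kilbas, and O. I. Marichev, *Fractional Integrals and Derivatives*, Gordon and Breach, Yverdon, 1993.
15. E. M. Stein, *Harmonic Analysis*, Princeton Univ. Press, Princeton, NJ, 1993.
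16. G. Talenti, Recovering a function from a finite number of moments, *Inverse Problems* **3** (1987), 501–517.
17. L. N. Trefethen, Quantifying the ill-conditioning of analytic continuation, *BIT* **60** (2020), 901–915.
18. A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York, 2009.
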